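# Minimum Uplink Cost of Distributed Convex Optimization over Large Wireless Networks: A Reverse Water-Filling Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base station (BS) must minimize the average of $N$ privately held convex 1-Lipschitz functions over a known convex subset of the $d$-dimensional unit ball, with expected optimality gap $\epsilon$. Uplink packets suffer fading outages and are charged linearly for spectrum and energy. The downlink and all computation are free. Suppose that the $\epsilon$-optimal points lie in an unknown ellipsoid with semi-axes $\varrho_1,\dots,\varrho_d\in[4\epsilon,1]$. We show that the minimum worst-case cost, over all algorithms and all adaptive resource allocations, is the cost of delivering**

$$\sum_{i=1}^d\max\Big\{0,\ \log_2\frac{\varrho_i}{\epsilon\sqrt N}\Big\}+o\Big(d\log\frac N\epsilon\Big)$$

**bits from every user. This holds when $d\to\infty$ while $d$, $\log(1/\epsilon)$ and the ratio between the users' costs per bit are all $N^{o(1)}$. Neither smoothness nor strong convexity is assumed, and one protocol attains the law without knowing the semi-axes. In this regime, general convex programs cost at least twice as much as strongly convex ones at high accuracy, to first order. The optimal transmit powers are obtained in closed form.**

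***Index Terms*—Distributed optimization, communication complexity, reverse water-filling, resource allocation.**

## I. Introduction

When an optimization problem is spread over wireless devices, every gain in accuracy is paid for with spectrum and energy. Yang *et al.* [1] studied this exchange for constrained convex programs over uplinks with Rayleigh outages. They fixed a primal-dual subgradient method and chose the powers and resource blocks (RBs) that minimize a bound on its expected gap. Federated learning is treated in a similar way in [2]. This approach leaves open how much uplink resource the problem itself requires, when the algorithm is also free.

Earlier work on this question follows two lines. The first counts bits up to constant or logarithmic factors. In [3], two-party convex optimization was shown to require $\Omega(d\log(1/\epsilon))$ bits, and a cutting-plane protocol with cost quadratic in $d$ was given. Regression and linear programming were studied in [4], [5]. For nonsmooth sums with free broadcast, the protocol of [5] uses $\tilde O(d^2)$ bits per user when each function depends on all coordinates. For smooth strongly convex problems with condition number $\kappa$, the protocol of [6] uses $O(d\kappa\log\kappa\log(d/\epsilon))$ bits per user. The same work derives a high-accuracy lower bound of order $d\log(1/\epsilon)$ from quadratics. The second line gives rate-distortion results for a single aggregation or averaging task [7], [8]. Neither line identifies the leading term for general convex programs or the property of an instance that determines it.

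This paper finds that term for large networks. It is a reverse water-filling formula over the axes of the set of $\epsilon$-optimal points, with water level $\epsilon\sqrt N$. A larger set of acceptable answers therefore makes the problem more expensive. The reason is that the users must resolve slopes, and a flat direction requires a fine slope.

The protocol sends each digit of each user's subgradient essentially once. It builds on the center-of-gravity method, differential quantization [3], [6], control variates [9], and Clarkson's idea of retaining the few users that sampling would miss [10]. Its new ingredient is a one-bit poll that remains valid over many cuts.

The converse must exclude modular hashing in the manner of Körner and Marton [11], which can identify a structured sum very cheaply. We hide the optimum in a random tree whose slopes are shared between two parties. The answer then has negligible entropy, yet the users must pay the full rate. The proof uses a rectangle argument in the spirit of set disjointness [12] and pointer chasing [13]. It also uses the principle, familiar from [14], that a sum of many independent vectors spreads out unless the summands have little entropy at the finer scales.

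## II. System Model and Problem Formulation

Logarithms are binary, $\log^+=\max\{0,\log\}$, and $\mathbb B$ is the Euclidean unit ball. The letter $C$ and the symbol $O(\cdot)$ denote absolute constants.

### A. Optimization Model

One BS and $N$ users solve

$$\min_{x\in\mathcal X}\ f(x)=\frac1N\sum_{n=1}^Nf_n(x),\qquad \mathcal X=\{x\in\mathbb B:\ g_m(x)\le0\ \ \forall m\}. \tag{1}$$

The set $\mathcal X$ is nonempty, closed, convex and known to everyone. The function $f_n$ is convex, 1-Lipschitz on $\mathbb R^d$, and known only to user $n$. The optimal value is $f^*$.

### B. Wireless Communication Model

The BS issues grants one after another. A grant names a user $n$, one of finitely many RBs $l$, a power $0<p\le P_n$, and a length $k\ge1$. The user then sends $k$ bits. As in [1, Lemma 1], the packet is lost with probability

$$q_{ln}(p)=1-\exp(-D_{ln}/p), \tag{2}$$

where $D_{ln}>0$ collects the path loss, interference, noise and transmission rate. Fading is independent across grants, and lost packets are discarded.

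A grant costs $k(\nu_l+\nu p)$, where $\nu_l\ge0$ prices the RB and $\nu>0$ prices energy. These prices replace the per-round RB and sum-power constraints of [1].

The BS broadcasts without error or cost, and shared randomness is available. A *protocol* specifies the grants, the messages, the stopping time and an output $\hat x\in\mathcal X$. Each may be any measurable function of what the acting party knows. Define

$$\omega_n=\min_{l,\ 0<p\le P_n}(\nu_l+\nu p)\,e^{D_{ln}/p},\qquad \Omega=\sum_n\omega_n. \tag{3}$$

**Lemma 1.** Let $b_n$ be the number of bits delivered from user $n$. Every protocol satisfies

$$\mathbb E[\mathrm{cost}]\ge\sum_n\omega_n\,\mathbb E b_n, \tag{4}$$

with equality if all grants use minimizers of (3).

*Proof:* Given the past, a grant delivers $ke^{-D_{ln}/p}$ bits on average. Its cost is at least $\omega_n$ times this number, with equality at a minimizer. Sum over the grants. ■

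Repeating each packet until it arrives thus implements any error-free protocol with equality in (4).

### C. Problem Formulation

Fix $0<\epsilon\le1/4$ and $\boldsymbol\varrho\in[4\epsilon,1]^d$. Let $\mathcal F(\boldsymbol\varrho)$ be the class of instances for which $\{x\in\mathcal X:f(x)\le f^*+\epsilon\}$ lies in some ellipsoid with semi-axes $\varrho_1,\dots,\varrho_d$. Its center and orientation are arbitrary. In particular, $\mathcal F(\mathbf 1)$ contains every instance. We seek

$$W^*(\boldsymbol\varrho)=\inf_{\text{protocols}}\ \sup_{\mathcal F(\boldsymbol\varrho)}\ \mathbb E[\mathrm{cost}] \tag{5}$$

$$\text{s.t.}\quad \mathbb E f(\hat x)-f^*\le\epsilon\quad\text{on every instance in }\mathcal F(\boldsymbol\varrho). \tag{5a}$$

## III. Cost Analysis and Resource Allocation

### A. Cost Analysis

Let $\chi=\max_n\omega_n/\min_n\omega_n$, and put

$$R(\boldsymbol\varrho)=\sum_{i=1}^d\log^+\frac{\varrho_i}{\epsilon\sqrt N}, \tag{6}$$

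$$\Lambda=\chi d\log\frac N\epsilon,\qquad \xi_0=\sqrt{\frac{\log\Lambda}{\log N}},\qquad \xi=\sqrt{\xi_0^2+\frac1d}. \tag{7}$$

**Assumption 1 (Large network).** $N\ge\Lambda^{C_0}$ for a sufficiently large absolute constant $C_0$.

The protocol works with the penalized functions $F_n=f_n+2\,\mathrm{dist}(\cdot,\mathcal X)$. Their average $F$ has minimum $f^*$ over $\mathbb R^d$. We write $\nabla F_n$ for a fixed choice of subgradient and $\nabla F$ for the average of these choices. Let

$$K(h)=\{F\le f^*+h\},\qquad \kappa=200d^6,\qquad \gamma=N^{-\xi_0}.$$

A *frame* $(c,A,h)$ consists of a center $c$, a matrix $A$ with orthogonal columns of lengths $a_1,\dots,a_d>0$, and a scale $h$. It is *valid* if

$$c+A\mathbb B\subset K(h)\subset c+\kappa A\mathbb B. \tag{8}$$

---
**Algorithm 1** Successive Refinement of Subgradients

1. Initialize $(c,A,h)=(0,I,6)$.
2. **while** $h>\epsilon/2$
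3. &emsp;Each user expresses $\nabla F_n(c)$ in the orthonormal axes of $A$. It rounds coordinate $i$, randomly and without bias, to an adjacent multiple of $\tau_i=\min\{1,\gamma^3\sqrt N\,h/a_i\}$.
4. &emsp;Each user reports the result, encoded relative to its previous report.
5. &emsp;Algorithm 2 of Appendix A produces a new frame with scale $\gamma h$.
6. **end while**
7. Output the projection of $c$ onto $\mathcal X$.
---

**Theorem 1.** Under Assumption 1, there is a protocol, independent of $\boldsymbol\varrho$, whose expected gap is at most $\epsilon$ on every instance. For every $\boldsymbol\varrho$ and every instance in $\mathcal F(\boldsymbol\varrho)$, it satisfies

$$\mathbb E[\mathrm{cost}]\le\Omega\Big(R(\boldsymbol\varrho)+C\xi_0\,d\log\frac N\epsilon\Big). \tag{9}$$

*Proof:* See Appendix A. ■

**Theorem 2.** Under Assumption 1, and even if $\mathcal X=\mathbb B$ and the protocol knows $\boldsymbol\varrho$,

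$$W^*(\boldsymbol\varrho)\ge\Omega\Big(R(\boldsymbol\varrho)-C\xi\,d\log\frac N\epsilon\Big). \tag{10}$$

*Proof:* See Appendix B. ■

If $d\to\infty$ and $\Lambda=N^{o(1)}$, then $\xi\to0$. Uniformly in $\boldsymbol\varrho$, the two theorems then give

$$W^*(\boldsymbol\varrho)=\Omega\Big(R(\boldsymbol\varrho)+o\big(d\log(N/\epsilon)\big)\Big). \tag{11}$$

### B. Resource Allocation

In (11), the channel enters the leading term only through $\Omega$. Resource allocation therefore reduces to (3), which separates over the users.

**Lemma 2.** On RB $l$, the optimal power of user $n$ is

$$p_{ln}^*=\min\Big\{P_n,\ \frac{D_{ln}}2+\sqrt{\frac{D_{ln}^2}4+\frac{\nu_lD_{ln}}\nu}\Big\}. \tag{12}$$

*Proof:* The derivative of $\ln(\nu_l+\nu p)+D_{ln}/p$ has the sign of $\nu p^2-D_{ln}(\nu_l+\nu p)$. It changes from negative to positive at the root in (12). ■

Each user takes the RB with the smallest resulting value in (3). If only energy is priced and the power limits are inactive, all error rates equal $1-1/e$, in agreement with the equalization rule of [1, Lemma 2]. If spectrum is also priced, the optimal error rates are in general unequal.

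### C. Complexity Analysis

Algorithm 1 has $O(\log(N/\epsilon)/(\xi_0\log N))$ phases. In each phase, a user sends one report and at most $3d$ poll bits. All remaining traffic averages less than one bit per user over the whole run. The protocol uses exact centroids and depth tests, and no bound on computation time is claimed.

## IV. Special Cases

*General convex programs.* For $\boldsymbol\varrho=\mathbf 1$, the rate is $d\log^+(1/(\epsilon\sqrt N))$. For example, let $d=\lceil\log N\rceil$, let $\chi$ be bounded, and let $\epsilon=N^{-a}$ with fixed $a>1/2$. Then $W^*=(a-\frac12+o(1))\,\Omega d\log N$.

*Growth conditions.* Suppose that $f(x)-f^*\ge\mu\|x-x^*\|^\alpha$ on $\mathcal X$, with fixed $\mu>0$ and $\alpha\ge1$. Let $\xi\to0$ and $\log(1/\epsilon)/\log N\to\infty$. Without knowing $\mu$ or $\alpha$, the protocol spends at most

$$(1-1/\alpha+o(1))\,\Omega d\log(1/\epsilon).$$

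Strongly convex problems, smooth or not, thus cost at most half as much as general ones. Sharp minima cost a vanishing fraction.

*Lagrange multipliers.* A method that also delivers accurate multipliers can be much more expensive. Take the constraints $\pm x_i\le b=1/(2\sqrt d)$ and $f_n(x)=\langle a_n,x\rangle$, with independent $a_n$ uniform on $[b,2b]^d$. All $\epsilon$-optimal points are within $2\sqrt d\epsilon$ of a vertex, so Theorem 1 applies with $R=0$.

Let $\bar a$ be the average of the $a_n$. For multipliers $\lambda^\pm\ge0$, put $\hat a=\lambda^--\lambda^+$. The duality gap, with the Lagrangian minimized over $\mathbb B$, is at least

$$\|\bar a-\hat a\|+b\|\hat a\|_1-b\|\bar a\|_1\ge\|\bar a-\hat a\|/2.$$

Suppose that its expectation is at most $\epsilon$. Given the other inputs, the bits of user $n$ then determine $a_n$ with mean error at most $2N\epsilon$. The maximum-entropy property of the Laplace law gives $\mathbb Eb_n\ge d\log(b/(4eN\epsilon))$.

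## V. Conclusions

For large networks of growing dimension, the minimum uplink cost of convex optimization factors, to first order, into a channel term and a geometric term. The channel term is attained by retransmission at the powers (12). The geometric term is the reverse water-filling sum (6). The exact leading coefficient for fixed $d$, and the case of few users, are not settled here.

## Appendix A
## Proof of Theorem 1

Here "poly" denotes a fixed polynomial in $\Lambda$. We have $\Lambda^{\sqrt{C_0}}\le1/\gamma\le N^{1/\sqrt{C_0}}$. Hence $1/\gamma$ exceeds every such polynomial below, and $N$ exceeds every fixed power of $1/\gamma$ below.

Each $F_n$ is 3-Lipschitz. With $\Pi$ the projection onto $\mathcal X$,

$$F(x)\ge f(\Pi x)+\mathrm{dist}(x,\mathcal X). \tag{A.1}$$

Thus $\mathbb B\subset K(6)\subset7\mathbb B$, and the initial frame is valid. For $s\ge1$ and a minimizer $x^*$, convexity gives $K(sh)\subset x^*+s(K(h)-x^*)$. Therefore

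$$K(h)\subset c+A\mathbb B\quad\Longrightarrow\quad K(sh)\subset c+2sA\mathbb B. \tag{A.2}$$

### 1) Refining a frame

Fix a valid frame with $\epsilon/2<h\le6$, and define

$$G_n(z)=\frac{F_n(c+Az)-F_n(c)}h,\qquad r_n(z)=G_n(z)-\langle\nabla G_n(0),z\rangle\ge0.$$

Let $G$ and $r$ be their averages, let $G^*=\min G$, and let $K_t=\{G\le G^*+t\}$. Validity gives $\mathbb B\subset K_1\subset\kappa\mathbb B$ and $\|\nabla G(0)\|\le1$. Hence $r\le2\kappa$ on $K_1$.

Set $\eta=\gamma/(25d^3)$ and $M=\gamma^{-6}$. By convexity, $K_\eta$ contains a ball of radius $\eta$.

The *depth* of a point in a convex body $\mathcal P$ is the least fraction of the volume of $\mathcal P$ in a closed half-space containing the point. Let the uniform law on $\mathcal P$ have mean $m$ and covariance $\Sigma$. We use two known facts. The point $m$ has depth at least $1/e$ [15], and by [16, Theorem 4.1],

$$m+\Sigma^{1/2}\mathbb B\subset\mathcal P\subset m+(d+1)\Sigma^{1/2}\mathbb B.$$

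Put $T=\Sigma^{1/2}/(2d)$. The *test points* are $m$ and $m\pm Te_i$, where $e_i$ are the standard basis vectors. Each is the centroid of a copy of $\mathcal P$ that is scaled by $1-1/(2d)$ and contained in $\mathcal P$. Its depth is therefore at least $1/(2e)>1/6$.

---
**Algorithm 2** Frame Refinement

Start with $\mathcal P=\kappa\mathbb B$, $H\equiv0$, and all users asleep. Repeat the following. Run a poll if there has been none, or if $\mathrm{vol}\,\mathcal P$ is below $6\gamma$ times its value at the start of the last poll. Otherwise run a query.

**Poll.** In turn, each sleeping user sends one bit saying whether some $z\in\mathcal P$ of depth at least $\gamma$ has $\|\nabla r_n(z)\|>M$. If so:

1. The user wakes. With $u=\nabla r_n(z)/\|\nabla r_n(z)\|$, it sends an affine function $\ell$ satisfying $\langle u,\cdot-z\rangle-\gamma^4\le\ell\le\langle u,\cdot-z\rangle$ on $\kappa\mathbb B$.
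2. The BS adds $(M/N)\max\{\ell,0\}$ to $H$ and replaces $\mathcal P$ by $\mathcal P\cap\{H\le2\kappa\}$.

**Query.**

1. For each test point $z$, the BS forms an affine estimate $\ell_z$ of the tangent of $G$ at $z$. It estimates $\nabla G(0)$ from the reports. Each awake user sends the tangent of $r_n$, with coefficients rounded to within $\gamma^3$. The contribution of the sleeping users is estimated from the rounded tangents of $\lceil\gamma^{-18}\rceil$ fresh uniform samples of all users, with awake samples counted as zero.
2. Let $v=\min_z\ell_z(z)$. If some test point has $\ell_z(z)>v+3\eta$, replace $\mathcal P$ by $\mathcal P\cap\{\ell_z\le v+3\eta\}$.
3. Otherwise return the frame with center $c+Am$, the principal semi-axes of $AT\mathbb B/\sqrt d$ as columns, and scale $\gamma h$.
---

**Lemma 3.** Except with probability $\mathrm{poly}\cdot e^{-\Lambda^2/2}$, Algorithm 2 returns a valid frame. It then uses at most $3d$ poll bits per user and $\gamma^2N\,\mathrm{poly}$ other bits in total.

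*Proof:* *Accuracy.* At a query, each test point $z$ has depth at least $\gamma$ in every body that occurred during the last poll. All sleeping users therefore have $\|\nabla r_n(z)\|\le M$. Since $0\le r_n(z)\le\langle\nabla r_n(z),z\rangle$, the coefficients of their tangents are bounded by $M\kappa$.

By Hoeffding's inequality, each sampled coefficient has error $O(\Lambda\kappa\gamma^3)$, except with probability $2e^{-\Lambda^2/2}$. The same holds for each coordinate of $\nabla G(0)$, whose error averages $N$ independent centered terms bounded by $\gamma^3\sqrt N$. Outside these events, $\ell_z$ is within $\eta$ of the true tangent on $\kappa\mathbb B$. We work on this event.

*Number of steps.* The inclusion $K_\eta\subset\mathcal P$ persists. Indeed, a waking user has $M\max\{\ell,0\}\le r_n$ on $\kappa\mathbb B$, so $H\le r\le2\kappa$ on $K_\eta$. In a query, $v\ge G^*-\eta$, so $\ell_z\le G+\eta\le v+3\eta$ on $K_\eta$.

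The volume can thus fall by a factor of at most $(\kappa/\eta)^d\le(6\gamma)^{-2d}$. This allows at most $2d+1$ polls. Each cut removes at least a sixth of the volume, so there are $O(\Lambda)$ queries. A union bound gives the stated failure probability.

*Number of awake users.* Consider the potential

$$V=\int_{\mathcal P}(4\kappa-H)\ \in\ [2\kappa\,\mathrm{vol}\,\mathcal P,\ 4\kappa\,\mathrm{vol}\,\mathcal P].$$

It never increases. The body $\mathcal P$ has width at least $2\eta$ in every direction. Comparison with a double cone shows that each hyperplane section has area at most $d\,\mathrm{vol}\,\mathcal P/(2\eta)$. A slab of width $\gamma^3$ therefore holds at most a fraction $\gamma/2$ of the volume.

By the depth condition, a waking user has $\ell\ge\gamma^3/2$ on at least a fraction $\gamma/2$ of $\mathcal P$. The increment of $H$ is at most $2\kappa$, so the integrand stays nonnegative on the old body. Hence $V$ loses at least a fraction $M\gamma^4/(16\kappa N)$ of its value. Altogether $V$ can fall by a factor of at most $2(\kappa/\eta)^d$, so at most $\gamma^2N\,\mathrm{poly}$ users wake.

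Each transmitted coefficient needs $O(\log(N/\epsilon))$ bits, because $\|A\|\le7$ and $h>\epsilon/2$. Also $\lceil\gamma^{-18}\rceil\le\gamma^2N$. This proves the bit count.

*Validity.* At termination, the values of $G$ at the test points differ by at most $5\eta$. Hence $\|T\nabla G(m)\|\le5\sqrt d\,\eta$. Since $K_\eta\subset\mathcal P\subset m+4d^2T\mathbb B$, we get $G(m)\le G^*+20d^3\eta$.

All test points thus lie in $K_\gamma$, which gives $m+T\mathbb B/\sqrt d\subset K_\gamma$. By (A.2), $K_\gamma\subset m+200d^5T\mathbb B$. ■

### 2) Encoding the reports

Index the frames by $j\ge0$. Let $\mathsf B_j$ be the centered box with half-sides $\tau_i$ along the axes of frame $j$. Put $\mathsf B_{-1}=\mathsf B_0=[-1,1]^d$.

**Lemma 4.** If the frames are valid, the reports of phase $j$ can be encoded with lengths whose average, under the weights $\omega_n/\Omega$, is at most

$$\log\frac{\mathrm{vol}\,\mathsf B_{j-1}}{\mathrm{vol}\,\mathsf B_j}+O(d\log\Lambda).$$

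*Proof:* For $j=0$, a report is an integer vector in $[-3,3]^d$. Let $j\ge1$. By (A.2),

$$c_{j-1}+A_{j-1}\mathbb B\subset c_j+(2\kappa/\gamma)A_j\mathbb B. \tag{A.3}$$

Comparing widths gives $\|A_{j-1}^Ty\|/h_{j-1}\le2\kappa\|A_j^Ty\|/h_j$ for all $y$. Every $y\in\mathsf B_j$ has $\|y\|\le\sqrt d$ and $\|A_j^Ty\|\le\gamma^3\sqrt{dN}\,h_j$. Therefore $\mathsf B_j\subset2\kappa d\,\mathsf B_{j-1}$.

Let $\psi_n\ge0$ be $F_n$ minus its tangent at $c_j$. Since $\|A_j^T\nabla F(c_j)\|\le h_j$, (A.3) shows that the average of the $\psi_n$ is at most $3\kappa h_{j-1}$ on $c_{j-1}+A_{j-1}\mathbb B$. For each column $a$ of $A_{j-1}$, convexity and nonnegativity give

$$|\langle\nabla F_n(c_{j-1})-\nabla F_n(c_j),a\rangle|\le\psi_n(c_{j-1}+a)+\psi_n(c_{j-1}-a).$$

The left side thus averages at most $6\kappa h_{j-1}$ over the users.

Let $w_n$ be the distance between the two successive reports of user $n$, in the norm with unit ball $\mathsf B_{j-1}$. Each half-side of this box either equals 1 or is at least $h_{j-1}/\|a\|$. The last bound, the Lipschitz bound and $\mathsf B_j\subset2\kappa d\,\mathsf B_{j-1}$ give $\frac1N\sum_nw_n=O(\kappa d)$.

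The user sends, in unary, the least $t\ge0$ with $w_n\le2^{t+1}\kappa d$. It then sends the index of its report among the lattice points within this distance of its previous report. By volume, their number is at most

$$(2^{t+3}\kappa d)^d\,\mathrm{vol}\,\mathsf B_{j-1}/\mathrm{vol}\,\mathsf B_j.$$

The weights are at most $\chi/N$. By Jensen's inequality, the weighted average of $t$ is $O(\log\Lambda)$. ■

### 3) Total cost

Let $J$ be the number of phases. Both $J\log\Lambda$ and $\log(1/\gamma)$ are $O(\xi_0\log(N/\epsilon))$. Except with probability $\epsilon/N$, all phases succeed. The volume terms of Lemma 4 then telescope to $\sum_i\log(1/\tau_i)$, evaluated in the last phase, where $h>\epsilon/2$.

For an instance in $\mathcal F(\boldsymbol\varrho)$, (A.1) places $K(\epsilon)$ in an ellipsoid with semi-axes $2\varrho_i$. By (A.2) with $s=2h/\epsilon$, the set $K(h)$ lies in one with semi-axes $8h\varrho_i/\epsilon$. Inclusion of ellipsoids orders their sorted semi-axes, so $a_i/h\le8\varrho_i/\epsilon$ after sorting. Hence

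$$\sum_i\log(1/\tau_i)\le R(\boldsymbol\varrho)+O(d\log(1/\gamma)).$$

With Lemmas 3 and 4, this bounds $\sum_n\omega_nb_n$ by the right side of (9) when all phases succeed.

The BS aborts, with any feasible output, if a step is undefined or if $\sum_n\omega_nb_n$ would exceed this bound for $\boldsymbol\varrho=\mathbf 1$. Failures then add $O(\Omega)$ to the expected cost, and Lemma 1 gives (9). By (A.1), the gap is at most $\epsilon/2$ on success. It is always at most 2, so its expectation is at most $\epsilon$. ■

## Appendix B
## Proof of Theorem 2

Symbols introduced in Appendix A are reused here with new meanings. We may assume that $\xi$ is below a small absolute constant, since otherwise (10) is trivial. We may also assume that the protocol has worst-case expected cost at most $\Omega d\log(N/\epsilon)$. By Lemma 1, it then delivers at most $N\Lambda$ bits in expectation.

Let $Q=\lceil N^\xi\rceil$. Since $Q\ge\Lambda^{1/\xi}$, it exceeds every fixed polynomial in $\Lambda$ below. Let $r$ be the largest integer with $Q^{2r+3}\le N$, so that $r=\Theta(1/\xi)$ and $r\ge4$. Define

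$$k=\Big\lceil\frac{\log(1/\epsilon)}{r\log Q}\Big\rceil+1,\qquad L_i=\Big\lfloor\log_Q\frac{\varrho_i}{\epsilon\sqrt N}\Big\rfloor-3k-4.$$

The tree below uses only the coordinates with $L_i\ge1$. Summing over them,

$$L^*:=\sum_iL_i\log Q\ \ge\ R(\boldsymbol\varrho)-O\big(\xi d\log(N/\epsilon)\big). \tag{B.1}$$

If there are none, we are done. Otherwise put

$$e_i=rk+2-L_i,\quad j_i=\lfloor(e_i-2)/r\rfloor,\quad s_j=Q^{-r(j-1)},\quad t_j=Q^{-3(j-1)},\quad\delta=\frac1{10d}.$$

Then $1\le j_i<k$, $rk\log Q\le\log(N/\epsilon)$, and

$$Q^{r+2}\le s_{j_i}Q^{e_i}\le Q^{2r+1}. \tag{B.2}$$

### 1) The hard instance

Coordinate $i$ is *active* at level $j$ if $j\ge j_i$. Build a tree of depth $k$. A node $v$ of depth $j-1$ has one child $u=vz$ for each vector $z$ with entries in $\{0,\dots,Q-1\}$ on the active coordinates. The child carries two offset vectors $X_u,Y_u$, with entries in $[0,1)$ on the active coordinates. All three vectors vanish elsewhere.

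Starting from zero at the root, define points and affine functions by

$$x_u=x_v+\frac{t_jz}Q,\qquad A_u^X(x)=A_v^X(x)+\frac{s_jt_j}{Q^2}\,\phi_u\Big(\frac{Q(x-x_v)}{t_j}\Big),$$

$$\phi_u(p)=\tfrac14\|p\|^2-\tfrac14\|p-z\|^2+\delta\langle X_u,p-z\rangle.$$

Define $A_u^Y$ in the same way. The slope of $A_u^X+A_u^Y$ is

$$y_u=y_v+s_j(z+\delta X_u+\delta Y_u)/Q.$$

Attach to $v$ the box $\mathcal C_v=y_v+\prod_i[0,\min\{s_j,s_{j_i}\})$. Cut each active side into $Q$ equal parts. This divides $\mathcal C_v$ into *cells* indexed by $z$, and $\mathcal C_{vz}$ lies in cell $z$. Write $\mathcal C$ for the box of the root. Finally, define the convex function

$$\Phi^X(x)=\max_{\text{leaves }w}\big\{A_w^X(x)+s_kQ^{-3}\|x-x_w\|\big\},$$

and define $\Phi^Y$ likewise.

**Lemma 5.** Let $w$ be a leaf, let $\theta\in\mathcal C_w$, and let $\Phi=\Phi^X+\Phi^Y-\langle\theta,\cdot\rangle$. Then $x_w$ minimizes $\Phi$. If $\Phi(x)-\Phi(x_w)<s_kt_k/(4Q^4)$, then $x_w$ is the leaf point nearest to $x$.

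*Proof:* Let another leaf $w'$ first differ from $w$ at level $j$, with indices $z'\ne z$ below their common ancestor $v$. At $x=x_w$, the argument $p$ at that level is within $2\sqrt d/Q^2\le0.01$ of $z$. Hence $\|p-z'\|\ge0.99$ and $\phi_{vz}(p)-\phi_{vz'}(p)\ge1/8$. This gives $w$ an advantage of $s_jt_j/(8Q^2)$.

All points below $v$ are within $2\sqrt d\,t_j$ of each other. An increment of level $j'>j$ therefore has magnitude at most $3ds_{j'}t_j$ at $x_w$. These increments and the norm term total at most $14dQ^{-3}s_jt_j$, which is less than the advantage. Thus $w$ attains both maxima at $x_w$.

Since $\|\theta-y_w\|\le\sqrt d\,s_{k+1}\le s_kQ^{-3}$, we obtain

$$\Phi(x)-\Phi(x_w)\ge s_kQ^{-3}\|x-x_w\|.$$

Distinct leaf points are at least $t_k/(2Q)$ apart, which proves the claim. ■

Reserve three teams of $Q^{2r+1}$ users. From the other users, take the largest possible multiple of $Q^{2r+2}$ and call them *linear*. At most $2N/Q$ users are not linear.

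Each linear user has a vector $a_n\in\prod_i[0,Q^{-e_i})$, and the third team has a vector $a_0\in\mathcal C$. Let $\mu$ be the uniform law of $a=(a_0,(a_n))$. Write

$$S=a_0+\sum_na_n=\iota+\theta,\qquad\iota\in\prod_is_{j_i}\mathbb Z,\quad\theta\in\mathcal C.$$

Under $\mu$, the vector $\theta$ is uniform on $\mathcal C$ and independent of the linear users' vectors.

The hard law $\mathbb P$ chooses all offsets and a leaf $w$ independently and uniformly. It then draws $a$ from $\mu$ conditioned on $\theta\in\mathcal C_w$.

The three teams hold $\Phi^X$, $\Phi^Y$ and $-\langle a_0,\cdot\rangle$, each split equally among the members. Linear user $n$ holds $-\langle a_n,\cdot\rangle$. Every user also holds $\langle\iota,\cdot\rangle/N$. The resulting functions $\tilde f_n$ sum to $\Phi$. By (B.2), each is $5Q^{-e_i}$-Lipschitz in coordinate $i$.

Let $\mathcal E$ be the centered axis-parallel ellipsoid with semi-axes $\boldsymbol\varrho$, and set

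$$f_n(x)=\beta\tilde f_n\big((4dx_i/\varrho_i)_i\big)+\tfrac12\mathrm{dist}(x,\tfrac12\mathcal E),\qquad\beta=\frac{N\epsilon Q^5}{s_kt_k}.$$

Since $Q^{2r+5}>N$, we have

$$\beta Q^{-e_i}/\varrho_i=N\epsilon Q^{L_i+3k-r}/\varrho_i\le1/Q.$$

Thus $f_n$ is 1-Lipschitz. The rescaled point $x_w$ lies in $\frac12\mathcal E$, so all $\epsilon$-optimal points lie in $\frac12\mathcal E+2\epsilon\mathbb B\subset\mathcal E$. The instance belongs to $\mathcal F(\boldsymbol\varrho)$.

Stop the protocol after $T=N^3$ delivered bits. By (5a), Lemma 5 and Markov's inequality, the transcript still identifies $w$, except with probability $5/Q$.

Once $\iota$, the coins and the fading are fixed, the protocol is deterministic. We extend its message maps, if necessary, so that it can be run on arbitrary $(X,Y,a)$. For any transcript prefix $\tau$, the consistent inputs form a product of sets

$$\mathcal R_X(\tau),\qquad\mathcal R_Y(\tau),\qquad\mathcal R_0(\tau),\qquad\mathcal R_n(\tau)\ \ (n\text{ linear}).$$

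### 2) Each branch is listed before its offsets are learned

Fix a level $j$. Condition on the coins, the fading, the ancestor $v$ of $w$ at depth $j-1$, and all offsets not strictly below $v$. Let $X^z,Y^z$ collect the offsets of $vz$ and its descendants. Let $Z$ be the cell of $\mathcal C_v$ containing $\theta$. Let $\vartheta$ be the position of $\theta$ in that cell, rescaled to the unit cube.

Relative to the uniform law, the remaining inputs have density

$$\frac{|\mathcal C|}{|\mathcal C_v|}\,\mathbf 1\{\theta\in\mathcal C_v\}\,\Psi(X^Z,Y^Z,\vartheta), \tag{B.3}$$

where $\Psi(x,y,\cdot)$ is the conditional density of $\vartheta$. We claim that

$$\int\Psi(x,y,\vartheta)\,dy\le\delta^{-d},\qquad\int\Psi(x,y,\vartheta)\,dx\le\delta^{-d}. \tag{B.4}$$

To see the first bound, fix $x$, the rest of the path, and $\theta-y_w$. For each $i$, leave random only the $i$th entry of $Y$ at the path's node of depth $\max\{j,j_i\}$. The coordinates of $\vartheta$ are then independent. An active coordinate has density at most $1/\delta$. An inactive coordinate has density at most $Q/\delta$ on one of $Q$ disjoint intervals. The path selects these intervals independently and uniformly, so averaging gives the bound. The second bound is symmetric.

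Let $\psi(\vartheta)=\iint\Psi\,dx\,dy$. Define the law $\mathbb P_0$ by replacing $\Psi$ with $\psi$ in (B.3). Under $\mathbb P_0$, the offsets below $v$ are uniform and independent of $a$.

Call a prefix *rare* if $|\mathcal R_X||\mathcal R_Y|<4^{-T}$, where the measures refer to the offsets below $v$. Put $\zeta=\delta^d/N$. Call an index $z$ *touched* at a prefix if the marginal of $X^z$ on $\mathcal R_X$, or of $Y^z$ on $\mathcal R_Y$, is more than $\zeta$ from uniform in total variation. Superadditivity of relative entropy and Pinsker's inequality show that a non-rare prefix touches at most $T\ln4/(2\zeta^2)$ indices.

Let $\mathrm{List}(\tau)$ consist of the indices touched at the non-rare one-bit extensions of $\tau$. For a complete transcript, let it consist of the level-$j$ index of the decoded leaf. In both cases, $|\mathrm{List}(\tau)|\le2T/\zeta^2$.

Let $\tau_j$ be the first prefix that is rare or has $Z\in\mathrm{List}(\tau)$. If there is none, let $\tau_j$ be the complete transcript.

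**Lemma 6.** The laws of $(a,\tau_j)$ under $\mathbb P$ and $\mathbb P_0$ differ by at most $3/N$ in total variation. After averaging over the conditioning, $\mathbb P(Z\notin\mathrm{List}(\tau_j))=O(1/Q)$.

*Proof:* Under $\mathbb P_0$, a rare prefix occurs with probability at most $2^{T+1}4^{-T}\le1/N$.

If $\tau_j$ is not rare, then $Z$ is not touched at $\tau_j$, since otherwise we would have stopped one bit earlier. Let $p_X,p_Y$ be the marginal densities of $X^Z,Y^Z$ on $\mathcal R_X,\mathcal R_Y$. The decision to stop at a given prefix depends only on that prefix and on $a$. By the product structure, the likelihood ratio at $(a,\tau_j)$ is therefore

$$\frac1{\psi(\vartheta)}\iint p_X(x)\,p_Y(y)\,\Psi(x,y,\vartheta)\,dx\,dy\ \ge\ 1-\frac{2\zeta\delta^{-d}}{\psi(\vartheta)}.$$

Here we used $p_Xp_Y\ge1-(1-p_X)^+-(1-p_Y)^+$ and (B.4).

Under $\mathbb P_0$, the vector $\vartheta$ has density $\psi$ on the unit cube, so $\mathbb E_0[1/\psi(\vartheta)]\le1$. The total variation is thus at most $1/N+2/N$.

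If $Z\notin\mathrm{List}(\tau_j)$, then either $\tau_j$ is rare or decoding fails. These events have probabilities at most $4/N$ and $5/Q$. ■

### 3) A short list reveals the users' digits

**Lemma 7.** Let $U_1,\dots,U_m$ be independent vectors in $[0,1)^{d'}$, with $d'\le d$ and $m\ge(dQ)^2$. Suppose that the entropies of $\lfloor QU_n\rfloor$ average at least $h$. Then $\sum_nU_n$ lies in any fixed axis-parallel cube of side $\sqrt m/Q$ with probability at most $C^d2^{-h}$.

*Proof:* Let $\Sigma$ be the average of the covariances $\Sigma_n$, and let $\Gamma=I+Q^2\Sigma$. The entropy of $\lfloor QU_n\rfloor$ equals its differential entropy after adding an independent uniform vector on the unit cube. The resulting vector is within 1 of $QU_n$ in each coordinate. Bound its entropy by its cross-entropy with the Gaussian of mean $Q\,\mathbb EU_n$ and covariance $\Gamma$. Averaging over $n$ gives

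$$h\le\tfrac12\log\det\Gamma+O(d).$$

Let $U_n'$ be an independent copy of $U_n$. If $\|t\|_\infty\le Q/\sqrt m$, then $|\langle t,U_n-U_n'\rangle|\le1$. Hence

$$|\mathbb Ee^{i\langle t,U_n\rangle}|^2=\mathbb E\cos\langle t,U_n-U_n'\rangle\le\exp(-\tfrac23t^T\Sigma_nt).$$

Esseen's inequality [17] bounds the mass of a cube of side $s$, for a law with characteristic function $\hat p$, by $C^d\int_{[-1,1]^{d'}}|\hat p(u/s)|\,du$. This form follows by integrating against a product of Fejér kernels. Our probability is therefore at most

$$C^d\int_{[-1,1]^{d'}}e^{-Q^2u^T\Sigma u/3}\,du\le C^de^{d/3}\int_{\mathbb R^{d'}}e^{-u^T\Gamma u/3}\,du\le 2^{O(d)}(\det\Gamma)^{-1/2}.\quad■$$

Expand the coordinates of $a_n$ in base $Q$. Assign to level $j$ the digit positions

$$\ell=r(j-1)+g+1,\qquad g=2,\dots,r+1.$$

Coordinate $i$ is *live* at position $\ell$ if $e_i<\ell$. Otherwise its digit there is zero. Live coordinates are active at level $j$. If $d_\ell$ is their number, then $\sum_\ell d_\ell=\sum_iL_i$, where $\ell$ runs over the positions of all levels.

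For a prefix $\tau$, take the uniform law on $\mathcal R_n(\tau)$. Consider the conditional law of the $\ell$th digit vector given the earlier digits, taken to be uniform if the condition is null. Let $P_{n,\ell}^\tau$ be the equal mixture of this law with the uniform law on the $Q^{d_\ell}$ possible values. Define the code length

$$\sigma_{n,\ell}(\tau)=-\log P^\tau_{n,\ell}(\text{$\ell$th digit vector of }a_n\mid\text{earlier digits})\ \in\ [0,2\Lambda].$$

**Lemma 8.** Let $h=C_1(\log N+d\log\Lambda)$, with $C_1$ a sufficiently large absolute constant. For every fixed set $I$ of $m=Q^{2g}$ linear users,

$$\mathbb E\,\frac1m\sum_{n\in I}\sigma_{n,\ell}(\tau_j)\le2h.$$

*Proof:* Keep the conditioning of part 2. For a fixed lattice value $\iota$, call a prefix $\tau$ *bad* if both of the following hold:

- $S-\iota$ lies in a cell of $\mathcal C_v$ indexed by $\mathrm{List}(\tau)$;
- the average of $\sigma_{n,\ell}(\tau)$ over $I$ exceeds $h+2$.

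First run the protocol for this fixed $\iota$ with $a\sim\mu$. Condition on $X$, $Y$, all vectors outside $I$, the first $\ell-1$ digits of the vectors in $I$, and the prefix of a given length. The fractional parts $U_n$ of $Q^{\ell-1}a_n$, for $n\in I$ and restricted to the live coordinates, are then independent. On this scale, a cell has side $\sqrt m/Q$.

If the digit entropies average at least $h$, Lemma 7 bounds the probability of the first condition by $(2T/\zeta^2)C^d2^{-h}$. Otherwise the means of the independent code lengths average at most $h+1$. Hoeffding's inequality then bounds the probability of the second condition by $e^{-m/(2\Lambda^2)}\le2^{-h}$. Summing over the lengths, a bad prefix occurs with conditional probability at most

$$p_{\rm bad}=(T+1)(2T/\zeta^2)\,C^d2^{-h}.$$

We next pass to $\mathbb P_0$. Let $\bar S$ be the $\mu$-mean of $S$ given the vectors outside $I$ and the first $\ell-1$ digits in $I$. Coordinate $i$ of $S-\bar S$ is a sum of $m$ independent centered terms, each with range $Q^{-\max\{\ell-1,e_i\}}$. By (B.2), $\sqrt m$ times this range is at most the $i$th side of $\mathcal C_v$.

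The linear users' vectors remain independent and uniform under $\mathbb P_0$. Let $\tilde{\mathcal C}_v$ be $\mathcal C_v$ dilated by $3\Lambda$ about its center. By Hoeffding's inequality, $\bar S\in\iota+\tilde{\mathcal C}_v$ for the actual $\iota$, except with $\mathbb P_0$-probability $2de^{-2\Lambda^2}\le1/N$.

Under $\mu$, the term $a_0$ makes $\bar S$ uniform modulo the lattice. Thus

$$\sum_\iota\mu(\bar S\in\iota+\tilde{\mathcal C}_v)\le(3\Lambda)^d|\mathcal C_v|/|\mathcal C|.$$

The density of $\mathbb P_0$ is at most $\delta^{-d}|\mathcal C|/|\mathcal C_v|$. Therefore

$$\mathbb P_0(\tau_j\text{ is bad})\le1/N+(3\Lambda/\delta)^d\,p_{\rm bad}\le2/N,$$

by the choice of $C_1$. By Lemma 6, the average code length exceeds $h+2$ with $\mathbb P$-probability $O(1/Q)$. It never exceeds $2\Lambda$, and the claim follows. ■

### 4) From digits to cost

For a linear user, define $\varphi_n$ by

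$$\log\varphi_n(a_n)=L^*-\sum_\ell\sigma_{n,\ell}(\tau_{j(\ell)}),$$

where $j(\ell)$ is the level of position $\ell$. Fix the coins, the fading, $\iota$, the transcript, and the $k$ prefix lengths. Then $\varphi_n$ is a probability density relative to the uniform law of $a_n$, because it is built from successive conditional digit laws.

Let $I$ be any set of linear users. Fix the coins, the fading, $\iota$, the prefix lengths, and all inputs outside $I$. The strings of bits sent by $I$ then form a prefix-free set and determine the transcript. Kraft's inequality gives

$$\int\prod_{n\in I}2^{-b_n}\varphi_n(a_n)\,d\mu(a_I)\le1.$$

There are at most $N^d(T+1)^k=2^{O(\Lambda)}$ choices of $\iota$ and the prefix lengths. The density of the inputs under $\mathbb P$, relative to the uniform law, is at most $Q^{rkd}=2^{O(\Lambda)}$. Hence

$$\mathbb E\prod_{n\in I}2^{-b_n}\varphi_n\le2^{O(\Lambda)}.$$

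Apply Jensen's inequality, with $I$ the set of users for which $\mathbb E\log\varphi_n>\mathbb Eb_n$. This gives

$$\sum_{n\text{ linear}}\big(\mathbb E\log\varphi_n-\mathbb Eb_n\big)^+=O(\Lambda). \tag{B.5}$$

For each position $\ell$, sort the linear users by $\omega_n$ and split them into consecutive groups of size $m=Q^{2g}\le N/Q$. Summing over the groups,

$$\sum_Im\max_{n\in I}\omega_n\le\Omega+m\max_n\omega_n\le2\Omega.$$

Lemma 8 now gives

$$\sum_{n\text{ linear}}\omega_n\sum_\ell\mathbb E\,\sigma_{n,\ell}(\tau_{j(\ell)})\le4rkh\,\Omega=O\big(\Omega\,\xi d\log(N/\epsilon)\big), \tag{B.6}$$

because $h=C_1\xi^2d\log N$ and $rk\le\log(N/\epsilon)/(\xi\log N)$.

The users that are not linear have total weight at most $2\chi\Omega/Q$. Combining (B.5) and (B.6),

$$\sum_n\omega_n\,\mathbb Eb_n\ge\Omega L^*-O\big(\Omega\,\xi d\log(N/\epsilon)\big).$$

Together with (B.1) and Lemma 1, this proves (10). ■
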